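# Distributional Difference-in-Differences without Rank Invariance: Sharp Worst-Case Limits for Repeated Cross Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies with staggered adoption are often evaluated with repeated cross sections. For such data, Ciaccio (2025) identifies quantile treatment effects on the treated (QTT) by adding rank invariance over time to distributional parallel trends and copula invariance. In this paper, I drop rank invariance and determine how far $K$ untreated cohorts can replace it. Suppose the other two assumptions hold unconditionally across cohorts, and pre-treatment densities lie between $1/\Lambda$ and $1/\lambda$. Consider the width of the identified set for a QTT, in the worst case over the treated cohort's pre-treatment distribution and over compactly supported outcome changes. Whatever the $K$ cohorts, this width is at least $(\Lambda-\lambda)/(2K)$, and the constant is exact. Cohorts from a location-scale family with distinct scales achieve the order $1/K$ for the error integrated over quantiles. With $N$ observations from any number of untreated cohorts, the minimax integrated error is at least of order $N^{-1/3}$. This rate is attained for specially chosen, known pre-treatment distributions when ranks and changes have a bounded joint density on a fixed rectangle.

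## 1 Introduction

Evaluating the distributional impact of a policy requires the distribution of outcomes that treated units would have had without it. Difference-in-Differences (DiD) methods build this counterfactual from untreated units. A distributional parallel trends (PT) assumption supplies the distribution of the change in untreated outcomes. It leaves open how that change depends on the initial level, so the QTT is only partially identified (Fan and Yu, 2012). Callaway and Li (2019) close the gap by assuming that this dependence is stable over time. Callaway, Li and Oka (2018) assume instead that it is common across groups, a condition known as *copula invariance*.

Ciaccio (2025) takes copula invariance to the staggered design of Callaway and Sant'Anna (2021), and stresses that it can be used with repeated cross sections. In such data, however, no unit's change is observed. Corollary 1 of that paper, like Corollary 1 of Callaway, Li and Oka (2018), therefore also assumes *rank invariance*: units keep their position in the outcome distribution over time. Ciaccio describes this assumption as strong but necessary.

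In this paper, I study what can be learned without it. The starting point is a feature of staggered designs. Ciaccio's assumptions give every cohort the same joint distribution of initial rank and subsequent change. Each cohort that is still untreated reveals a one-dimensional projection of this joint distribution, along curves determined by its own pre-treatment quantile function. Different cohorts can reveal different projections, so recovering the counterfactual becomes a problem of tomography.

The main result, Theorem 1, gives the exact worst-case value of this information. For any $K$ comparison cohorts, I construct pairs of populations that satisfy the assumptions, generate identical cross sections, and have different QTTs. When pre-treatment densities lie between $1/\Lambda$ and $1/\lambda$, the worst-case width of the identified set is at least $(\Lambda-\lambda)/(2K)$ at any given quantile. For the error integrated over quantiles, it is at least $(\Lambda-\lambda)/(4K)$. Suitable cohorts come arbitrarily close to both constants. The worst case is taken over the treated cohort's pre-treatment distribution and over outcome changes with compact support of any length.

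The optimal order does not require contrived cohorts. If the comparison cohorts belong to a location-scale family and have distinct scales, the integrated width is $O(1/K)$, even when the treated cohort lies outside the family. An explicit example shows that, for uniform pre-treatment distributions, this order cannot be improved even with changes confined to a fixed interval.

Sampling imposes a second limit. Theorem 2 shows that, with $N$ post-period observations from any number of comparison cohorts, the minimax integrated error is at least of order $N^{-1/3}$. This holds even if all pre-treatment distributions are known and ranks and changes have a bounded density on a fixed rectangle. In that setting panel data give $N^{-1/2}$, and I construct cohorts for which cross sections attain $N^{-1/3}$.

The closest econometric results are the two corollaries cited above. Both use a single comparison group and impose rank invariance. Li and Lin (2024), as discussed by Ciaccio, use a not-yet-treated comparison group. Here the comparison cohorts are kept separate, because the differences between them carry the information.

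The paper is related to two further strands of literature. The first recovers a joint distribution from marginals observed in several environments. This idea underlies random coefficient models (Beran and Hall, 1992; Gaillac and Gautier, 2021) and the use of multiple trials by Wu and Mao (2025).

The second is tomography and the approximation of functions by superpositions. For projections along *straight lines*, non-uniqueness and the resolution $1/K$ are classical (Lorentz, 1949; Logan, 1975; Khalfin and Klebanov, 1994; Maiorov, 1999). My location-scale result and my example adapt those ideas. Vitushkin and Henkin (1967) give qualitative impossibility results for smooth curves. Theorems 1 and 2 must cover every family of curves that the cohorts could generate, including rough or nearly coincident ones. To my knowledge, their lower bounds and matching constructions are new. The proof of Theorem 1 reduces the problem to Kolmogorov widths of a Lipschitz ball, whose values are classical (Pinkus, 1985).

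Section 2 presents the identification results, and Section 3 turns to estimation. Section 4 discusses their scope, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Identification

Throughout, $W_1(\mu,\mu')$ denotes the Wasserstein distance between two distributions on the line. It equals the $L^1$ distance between their quantile functions and also the $L^1$ distance between their distribution functions. It further equals the supremum of $\int\phi\,d(\mu-\mu')$ over 1-Lipschitz $\phi$. For functions on $[0,1]$, I write $\operatorname{dist}_p(f,V)=\inf_{v\in V}\|f-v\|_{L^p}$.

### 2.1 Setup

Treatment is irreversible and is anticipated by at most $\rho$ periods. Fix the cohort first treated in period $r$, a period $t\ge r$, and the base period $s=r-\rho-1$. Label this cohort $k=0$. The *comparison cohorts*, $k=1,\dots,K$, are the never-treated group and the cohorts first treated after $t+\rho$.

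Let $Y_s(0)$ and $Y_t(0)$ be the untreated potential outcomes, and let $\Delta=Y_t(0)-Y_s(0)$. I call the quantile function $Q_k$ of $Y_s(0)$ in cohort $k$ its *baseline*, and $\mathbf Q=(Q_1,\dots,Q_K)$ the *configuration*.

### 2.2 The cohort-time quantile treatment effect

Writing $Y_t(r)$ for the treated potential outcome, the parameter of interest is

$$QTT_{r,t}(\tau)=F^{-1}_{Y_t(r)\mid k=0}(\tau)-F^{-1}_{Y_t(0)\mid k=0}(\tau),\qquad \tau\in(0,1).$$

The first term is identified from the data, so all the ambiguity lies in the second.

### 2.3 Identifying assumptions

**Assumption 1** (*Repeated Cross Sections*). The data identify the cohort shares and each cohort's outcome distribution in periods $s$ and $t$, but do not link units over time. The observed outcome is $Y_t(r)$ for cohort 0 in period $t$, and is the untreated outcome in all other cases.

**Assumption 2** (*Distributional PT*). The distribution of $\Delta$ is the same in cohorts $0,\dots,K$.

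**Assumption 3** (*Copula Invariance*). The copula of $(Y_s(0),\Delta)$ is the same in cohorts $0,\dots,K$.

When $t=s+1$, these are the unconditional forms of Assumptions 4 and 5 in Ciaccio (2025), which also cover cohorts not yet treated. For later $t$, they are the long-difference forms used in the proof of that paper's Theorem 1.

**Assumption 4** (*Continuity*). The distribution of $\Delta$ is continuous with compact support. For constants $0<\lambda<\Lambda$, in each cohort $Y_s(0)$ is supported on an interval, on which it has a density between $1/\Lambda$ and $1/\lambda$.

The second part says that every baseline belongs to

$$\mathcal Q=\{Q:[0,1]\to\mathbb R \text{ Lipschitz}:\ \lambda\le Q'\le\Lambda \text{ a.e.}\}.$$

Set $Q_*(u)=(\lambda+\Lambda)u/2$ and $L=(\Lambda-\lambda)/2$. Then $\mathcal Q$ consists of the functions $Q_*+h$ with $h$ being $L$-Lipschitz.

### 2.4 Partial identification of the counterfactual distribution

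Let $U$ be a unit's rank within its cohort in period $s$. Let $\mathcal P$ be the set of laws of $(U,\Delta)$ under which $U$ is uniform on $[0,1]$ and $\Delta$ is continuously distributed with compact support. For $P\in\mathcal P$, define

$$\mu_k(P)=\text{the law of }Q_k(U)+\Delta\text{ under }P.$$

Write $P\sim P'$ if $\mu_k(P)=\mu_k(P')$ for $k=1,\dots,K$.

**Proposition 1.** *Under Assumptions 1–4, $(U,\Delta)$ has the same law $P\in\mathcal P$ in all cohorts. The identified set for the distribution of $Y_t(0)$ in the treated cohort is $\{\mu_0(P'):P'\in\mathcal P,\ P'\sim P\}$.*

Panel data reveal $P$ directly. Rank invariance in cohort 1 also determines $P$, since it makes $Q_1(U)+\Delta$ an identified increasing function of $U$. Without either, $P$ is known only through $K$ projections.

Let $q_P$ be the quantile function of $\mu_0(P)$. I measure the remaining ambiguity by

$$D_\tau(Q_0;\mathbf Q)=\sup_{P\sim P'}|q_P(\tau)-q_{P'}(\tau)|,\qquad \bar D(Q_0;\mathbf Q)=\sup_{P\sim P'}W_1\big(\mu_0(P),\mu_0(P')\big).$$

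Both suprema run over all equivalent pairs in $\mathcal P$. Thus $D_\tau$ is the worst-case width of the identified set for $QTT_{r,t}(\tau)$. Likewise, $\bar D$ is the worst-case $L^1$ diameter of the identified set for the whole QTT curve.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $K\ge1$ and $\tau\in(0,1)$.*

*(i) For every $\mathbf Q\in\mathcal Q^K$ there is a linear space $V\subset C[0,1]$ of dimension at most $K$ such that, for every $Q_0\in\mathcal Q$,*

$$D_\tau(Q_0;\mathbf Q)\ge2\operatorname{dist}_\infty(Q_0-Q_1,V),\qquad \bar D(Q_0;\mathbf Q)\ge2\operatorname{dist}_1(Q_0-Q_1,V).$$

*(ii) The best worst-case widths are*

$$\inf_{\mathbf Q\in\mathcal Q^K}\ \sup_{Q_0\in\mathcal Q}D_\tau(Q_0;\mathbf Q)=\frac{\Lambda-\lambda}{2K},\qquad \inf_{\mathbf Q\in\mathcal Q^K}\ \sup_{Q_0\in\mathcal Q}\bar D(Q_0;\mathbf Q)=\frac{\Lambda-\lambda}{4K}.$$

By part (i), a configuration can guarantee point identification only for treated baselines in a finite-dimensional affine space. In this sense, some assumption beyond Assumptions 1–4 is indeed necessary. By part (ii), the best worst-case width with $K$ cohorts is exactly $K$ times smaller than with one. The populations behind the lower bounds are regular: $(U,\Delta)$ has a density bounded away from zero and infinity on a rectangle.

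The intuition is as follows. Perturb the density of $(U,\Delta)$ by $w(u)$ times a slowly varying function of the change. To first order, each comparison cohort imposes one linear restriction on $w$, and $K$ restrictions cannot resolve features of $Q_0$ finer than $1/K$.

The difficulty is that the cross sections must agree *exactly*, and higher-order terms can be informative. For example, if all baselines are linear, their differences span at most two dimensions however large $K$ is. The proof finds the space $V$ that accounts for all orders. It then corrects the perturbation so that it is invisible to every comparison cohort.

The next result shows that a familiar type of heterogeneity achieves the optimal order.

**Proposition 2.** *Suppose Assumptions 1–4 hold and $Q_k=a_k+b_kQ_1$ for $k=1,\dots,K$, with $b_1,\dots,b_K$ distinct. Then, for an absolute constant $C$ and every $Q_0\in\mathcal Q$,*

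$$\bar D(Q_0;\mathbf Q)\le\frac{C\Lambda^2}{\lambda K}.$$

The bound depends neither on the spacing of the scales nor on the support of $\Delta$. Distinct scales matter: a cohort whose baseline is a pure shift of another's adds no identifying information.

**Example 1.** Let the comparison baselines be uniform, $Q_k(u)=a_k+b_ku$ with $b_k\in[\lambda,\Lambda]$. Define

$$f(u,x)=\cos(2\pi Ku)\,\mathbf 1_{[0,1/2]}(u)\,\big(\mathbf 1_{(\Lambda,3\Lambda/2]}(x)-\mathbf 1_{(\Lambda/2,\Lambda]}(x)\big),$$

$$(T_kf)(u,x)=f\Big(u-\frac1{2K},\,x+\frac{b_k}{2K}\Big),\qquad g=\Big(\prod_{k=1}^K\frac{\mathrm{Id}-T_k}{2}\Big)f.$$

Let $P^\pm$ have densities $(1\pm g/2)/B$ on $[0,1]\times[0,B]$, where $B=3\Lambda/2$. Then $P^+\sim P^-$. Yet for at least one of the two treated baselines $Q_0(u)=Q_*(u)\pm L\cos(2\pi Ku)/(2\pi K)$, the counterfactual variances differ by at least $\Lambda L/(24\pi K)$, and

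$$W_1\big(\mu_0(P^+),\mu_0(P^-)\big)\ge\frac{L}{60\pi K}.$$

If the observed variance of the treated cohort lies between the two counterfactual variances, the data cannot tell whether the policy raised or lowered dispersion.

## 3 Estimation

Theorem 1 treats the cross-sectional distributions as known. I now ask whether many cohorts can deliver the precision of panel data in a finite sample.

Fix $B>0$. Let $\mathcal P_B\subset\mathcal P$ contain the laws on $[0,1]\times[0,B]$ with density at most $2/B$. Suppose the researcher knows $Q_0,\dots,Q_K$ and observes independent samples of sizes $\mathbf n=(n_1,\dots,n_K)$ from $\mu_1(P),\dots,\mu_K(P)$. Put $N=\sum_kn_k$ and define

$$R(\mathbf Q,\mathbf n)=\sup_{Q_0\in\mathcal Q}\ \inf_{\hat\mu}\ \sup_{P\in\mathcal P_B}\mathbb E_P\,W_1\big(\hat\mu,\mu_0(P)\big).$$

The loss is the integrated absolute error in the QTT when the treated outcome distribution is known.

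**Theorem 2.** *Under Assumptions 1–4, there are constants $c,C>0$, depending only on $(\lambda,\Lambda,B)$, such that the following hold for every $N\ge1$.*

*(i) For every $K$, every $\mathbf Q\in\mathcal Q^K$ and all sample sizes with total $N$, we have $R(\mathbf Q,\mathbf n)\ge cN^{-1/3}$.*

*(ii) For some configuration with $K\le CN^{1/3}$ and some sample sizes with total $N$, we have $R(\mathbf Q,\mathbf n)\le CN^{-1/3}$.*

The lower bound continues to hold if the baselines must be estimated. With panel data and known baselines, by contrast, each $Q_0(U_i)+\Delta_i$ can be computed, and the empirical distribution of these values has risk $O(N^{-1/2})$.

The estimator in part (ii) has two steps. First, for each frequency $\omega$, approximate $u\mapsto e^{i\omega Q_0(u)}$ by $\sum_k\alpha_k(\omega)e^{i\omega Q_k(u)}$ and set

$$\hat\varphi(\omega)=\sum_{k=1}^K\alpha_k(\omega)\hat\varphi_k(\omega),\tag{1}$$

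where $\hat\varphi_k$ is the empirical characteristic function of cohort $k$. Second, project $\hat\varphi$ onto the set of characteristic functions. The configuration is built so that the approximation error is $O(|\omega|/K)$ while $\sum_k|\alpha_k(\omega)|^2$ stays bounded at all frequencies. The risk is then of order at most $1/K+\sqrt{K/N}$.

## 4 Discussion

All the results are worst-case statements without covariates. Particular populations can have much smaller identified sets. For instance, if $Q_0$ is a shift of a comparison baseline, the counterfactual is point identified.

The lower bounds in Theorem 1 use changes whose support may be long, with a length that depends on the configuration. When the support is fixed in advance, I prove a lower bound of order $1/K$ only for uniform comparison baselines (Example 1). Whether it holds for all configurations remains open. Theorem 2 uses a fixed support throughout.

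Researchers do not choose their cohorts. The configurations in Theorems 1(ii) and 2(ii) serve to show that the lower bounds cannot be raised. Similarly, Proposition 2 concerns identification only. Projections from a narrow range of directions give a severely ill-posed problem (Natterer, 1986), so I do not claim the rate $N^{-1/3}$ for location-scale cohorts.

## 5 Conclusion

Under distributional PT and copula invariance, differences between untreated cohorts reveal part of the dependence that repeated cross sections conceal. This information can shrink the worst-case identified set in proportion to the number of cohorts, and no faster. No number of cohorts restores the worst-case precision of panel data. Guarantees beyond these limits require linked observations or further restrictions, of which rank invariance is one.

## Appendix A – Proofs

### Identification

**Proof of Proposition 1.** By continuity and Sklar's theorem, the law of $(U,\Delta)$ is determined by the copula of $(Y_s(0),\Delta)$ and the law of $\Delta$. Both are common across cohorts. Since $Y_t(0)=Q_k(U)+\Delta$ in cohort $k$, every admissible counterfactual has the stated form.

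Conversely, take $P'\sim P$. In each cohort, draw $(U,\Delta)$ from $P'$ and set $Y_s(0)=Q_k(U)$ and $Y_t(0)=Q_k(U)+\Delta$. Draw the treated outcomes from their observed distribution. This population satisfies Assumptions 1–4 and reproduces the data. ∎

#### Perturbations that no comparison cohort detects

A *kernel* is a measurable family $\nu=(\nu_u)_{u\in[0,1]}$ of real signed measures on $\mathbb R$, with uniformly bounded total variation and supports in a common compact interval. Write $\hat\nu(u,z)=\int e^{zx}\nu_u(dx)$ for real $z$. The symbol $\delta_y$ denotes a point mass, $*$ denotes convolution, and orthogonality refers to $L^2[0,1]$.

**Lemma A.1.** *For every $\mathbf Q\in\mathcal Q^K$ there is a linear space $V\subset C[0,1]$, with $1\in V$ and $\dim V\le K$, having the following property. For every bounded measurable $w\perp V$ there is a kernel $\gamma$ such that $\gamma_u(\mathbb R)=w(u)$ for all $u$ and*

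$$\int_0^1\gamma_u*\delta_{Q_k(u)}\,du=0,\qquad k=1,\dots,K.\tag{A.1}$$

*Proof. Step 1: the space $V$.* Let $E(z)$ be the span of the functions $e^{zQ_k(\cdot)}$, $k=1,\dots,K$, and let $m=\max_z\dim E(z)\le K$. Among the kernels $(\delta_{Q_k(u)})_u$, choose $\nu^1,\dots,\nu^m$ whose transforms are linearly independent at some $z$.

The Gram determinant $\Gamma(z)$ of $\hat\nu^1(\cdot,z),\dots,\hat\nu^m(\cdot,z)$ is real analytic and not identically zero. Hence these functions form a basis of $E(z)$ for all $z$ in a punctured neighborhood $\mathcal Z$ of 0. All moments of $\nu^j_u$ are continuous in $u$.

Suppose $\Gamma(0)=0$. Then for some $c\ne0$, the measure $\sigma_u=\sum_jc_j\nu^j_u$ has mass zero for every $u$. Let $\tilde\nu_u$ have density $x\mapsto\sigma_u((x,\infty))$. Because the mass is zero, $\tilde\nu$ is a kernel supported in the same interval. By Fubini's theorem, its transform is $\hat\sigma(u,z)/z$. In particular, its moments are continuous in $u$.

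Replace one $\nu^j$ having $c_j\ne0$ by $\tilde\nu$. This preserves the span for $z\ne0$ and multiplies $\Gamma(z)$ by $c_j^2/z^2$. The order of the zero of $\Gamma$ at 0 therefore falls by two. After finitely many replacements, $\Gamma(0)\ne0$. Define

$$V=\operatorname{span}\{\hat\nu^1(\cdot,0),\dots,\hat\nu^m(\cdot,0)\}.$$

For $z\in\mathcal Z$, the Gram determinant of $e^{zQ_1},\hat\nu^1(\cdot,z),\dots,\hat\nu^m(\cdot,z)$ vanishes. By continuity it vanishes at $z=0$, so $1\in V$.

*Step 2: the kernel $\gamma$.* Choose $\psi_1,\dots,\psi_m\in V$ with $\int\psi_j(u)\hat\nu^i(u,0)\,du=\mathbf 1\{i=j\}$. Define the measures

$$A_{ij}=\int_0^1\psi_j(u)\,\nu^i_u\,du,\qquad b_i=\int_0^1w(u)\,\nu^i_u\,du.$$

Compactly supported finite signed measures form a commutative ring under convolution, and total mass is a ring homomorphism. Computing in this ring, set

$$\alpha=\det A,\qquad\beta=\operatorname{adj}(A)\,b,\qquad\gamma_u=w(u)\alpha-\sum_j\psi_j(u)\beta_j.$$

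The masses of the entries of $A$ form the identity matrix, and each $b_i$ has mass zero. Thus $\alpha$ has mass one, each $\beta_j$ has mass zero, and $\gamma_u(\mathbb R)=w(u)$. Since $A\operatorname{adj}(A)=(\det A)\,\mathrm{Id}$,

$$\int_0^1\gamma_u*\nu^i_u\,du=\alpha*b_i-\sum_jA_{ij}*\beta_j=0.$$

Taking transforms gives $\hat\gamma(\cdot,z)\perp E(z)$ for $z\in\mathcal Z$. The transform of the left side of (A.1) therefore vanishes on $\mathcal Z$. A compactly supported measure with this property is zero. ∎

For $w$ and $\gamma$ as in Lemma A.1, a function $a\in C_c^\infty(0,1)$ with $\int a=0$, and $B>0$, define

$$g_B(u,x)=\frac1B\int a\Big(\frac{x-y}{B}\Big)\gamma_u(dy),\qquad H_k(y)=\iint\mathbf 1\{x+Q_k(u)\le y\}\,g_B(u,x)\,dx\,du.$$

**Lemma A.2.** *Let $\theta=\int w(Q_0-Q_1)$. The following hold, with error terms uniform in $u$, $x$ and $y$ as $B\to\infty$.*

*(a) $\int g_B(u,x)\,dx=0$ for every $u$.*

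*(b) $g_B(u,x)=B^{-1}w(u)a(x/B)+O(B^{-2})$, and $g_B$ vanishes unless $x$ is within $O(1)$ of $B\cdot\operatorname{supp}a$.*

*(c) $H_k=0$ for $k=1,\dots,K$.*

*(d) $H_0(y)=-B^{-1}\theta\,a(y/B)+O(B^{-2})$, and $H_0$ vanishes outside an interval of length $O(B)$.*

*Proof.* Part (a) follows from $\int a=0$. Part (b) follows because $a$ is Lipschitz and $\gamma$ is a kernel with mass $w(u)$.

Let $a_1(v)=\int_{-\infty}^va$, which has compact support, and let $\kappa_k=\int\gamma_u*\delta_{Q_k(u)}\,du$. Then

$$H_k(y)=\int a_1\Big(\frac{y-x}{B}\Big)\kappa_k(dx).$$

Part (c) is now (A.1). The measure $\kappa_0$ has mass $\int w=0$. Its first moment exceeds that of $\kappa_1=0$ by $\theta$. A second-order Taylor expansion of $a_1$ about $y/B$ gives (d). ∎

#### Proof of Theorem 1

*Part (i).* Take $V$ from Lemma A.1 and put $f=Q_0-Q_1$. Since $V$ is finite-dimensional, Hahn–Banach duality gives

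$$\operatorname{dist}_1(f,V)=\sup_{w\perp V,\ \|w\|_\infty<1}\int wf,\qquad\operatorname{dist}_\infty(f,V)=\sup_{w\perp V,\ \|w\|_1<1}\int wf.$$

Bounded $w$ suffice in the second supremum: truncate an integrable $w\perp V$ and subtract the projection of the truncation on $V$. It is therefore enough to show, for each bounded $w$ in either supremum, that the corresponding width is at least $2|\theta|$.

For $\bar D$, let $\|w\|_\infty<1$ and choose $|a|\le1$. Let $P^\pm$ have densities $B^{-1}\pm g_B$ on $[0,1]\times[0,B]$. By Lemma A.2(a) and (b), for large $B$ these densities are bounded away from zero and infinity and define laws in $\mathcal P$. By (c), $P^+\sim P^-$. By (d),

$$W_1\big(\mu_0(P^+),\mu_0(P^-)\big)=2\int|H_0|\longrightarrow2|\theta|\int|a|.$$

Since $\int|a|$ can be arbitrarily close to 1, we obtain $\bar D\ge2|\theta|$.

For $D_\tau$, let $\eta=1-\|w\|_1>0$. Then $m=|w|+\eta$ is a bounded probability density on $[0,1]$. Choose an open interval $I\subset(0,1)$ containing $\tau$ with $|I|\sup m\le1/2$. On the unit square, define

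$$p(u,v)=\begin{cases}m(u),&v\in I,\\ \big(1-|I|m(u)\big)/\big(1-|I|\big),&v\notin I.\end{cases}$$

This density has uniform marginals and is at least $1/2$ for $v\notin I$. Choose $a$ supported in $I$, with $\int a=0$ and $|a|\le1=a(\tau)$.

Let $P^\pm$ have densities $B^{-1}p(u,x/B)\pm g_B(u,x)$. For large $B$, $g_B$ vanishes unless $x/B\in I$, and $|g_B|\le(|w|+\eta/2)/B$. So the densities are again bounded away from zero and infinity, $P^\pm\in\mathcal P$, and $P^+\sim P^-$.

Uniformly for $y$ in a bounded set, Lemma A.2(d) shows that the distribution function of $\mu_0(P^\pm)$ at $B\tau+y$ equals

$$\int_0^1\!\int_0^{\tau+(y-Q_0(u))/B}p(u,v)\,dv\,du\ \pm\ H_0(B\tau+y)=\tau+\frac{y-\int mQ_0\mp\theta}{B}+O(B^{-2}).$$

Hence $q_{P^\pm}(\tau)=B\tau+\int mQ_0\pm\theta+O(1/B)$. Letting $B\to\infty$ gives $D_\tau\ge2|\theta|$.

*Part (ii), lower bounds.* If $h$ is $L$-Lipschitz, then $Q_*\pm h\in\mathcal Q$. By the triangle inequality, one of these two choices of $Q_0$ has $\operatorname{dist}_p(Q_0-Q_1,V)\ge\operatorname{dist}_p(h,V)$. It remains to choose $h$, using the classical width arguments.

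For $p=\infty$, since $\dim V\le K$ there is $c\in\mathbb R^{K+1}$ with $\sum_j|c_j|=1$ and $\sum_{j=0}^Kc_jv(j/K)=0$ for all $v\in V$. Let $h$ interpolate linearly the values $h(j/K)=\operatorname{sign}(c_j)L/(2K)$. Then $h$ is $L$-Lipschitz, and for every $v\in V$,

$$\|h-v\|_\infty\ge\sum_jc_jh(j/K)=\frac{L}{2K}.$$

For $p=1$, I use the theorem of Hobby and Rice (1965): given $K$ real integrable functions on $[0,1]$, there is a $\pm1$-valued step function with at most $K$ sign changes that is orthogonal to all of them. Let $w\perp V$ be such a function. It has at least one sign change because $1\in V$.

Let $d(u)$ be the distance from $u$ to the nearest sign change. The function $h=Lwd$ is $L$-Lipschitz. The set $\{d\le x\}$ has measure at most $2Kx$, so

$$\operatorname{dist}_1(h,V)\ge\int wh=L\int d\ge L\int_0^{1/(2K)}(1-2Kx)\,dx=\frac{L}{4K}.$$

Part (i) now gives $\sup_{Q_0}D_\tau\ge L/K$ and $\sup_{Q_0}\bar D\ge L/(2K)$.

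*Part (ii), upper bounds.* Fix $\varepsilon>0$ and use the configuration

$$Q_1=Q_*,\qquad Q_{k+1}(u)=Q_*(u)+L\min\{(u-k/K)_+,\varepsilon\},\quad k=1,\dots,K-1.$$

Let $Y=Q_*(U)+\Delta$, and let $S$ be uniform on $[0,\varepsilon]$ and independent of $(U,\Delta)$. For every $C^1$ function $\phi$, the fundamental theorem of calculus gives

$$\int\phi\,d\big(\mu_{k+1}(P)-\mu_1(P)\big)=L\varepsilon\,\mathbb E\big[\phi'(Y+LS)\,\mathbf 1\{U-S>k/K\}\big].$$

The data thus determine the law of $Y+LS$ restricted to each event $\{U-S>k/K\}$. They also determine its unrestricted law, through $\mu_1(P)$. Consequently they determine the joint law of $Y+LS$ and

$$J=\#\{1\le k\le K-1:U-S>k/K\}.$$

Write $Q_0=Q_*+h$, and let $u_j=(j+\tfrac12)/K$ for $j=0,\dots,K-1$. The law of $\tilde Y=Y+LS+h(u_J)$ is the same under all equivalent $P$.

Let $d(u)=\min_j|u-u_j|$. Because $u_J$ is a nearest midpoint to $U-S$, we have $|U-u_J|\le d(U)+2\varepsilon$. Therefore

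$$|Q_0(U)+\Delta-\tilde Y|\le L\,d(U)+3L\varepsilon.$$

Now $d\le1/(2K)$ and $\mathbb E\,d(U)=1/(4K)$. Comparing both counterfactuals with the common law of $\tilde Y$ yields

$$D_\tau\le\frac LK+6L\varepsilon,\qquad\bar D\le\frac{L}{2K}+6L\varepsilon.$$

Let $\varepsilon\to0$ and recall that $L=(\Lambda-\lambda)/2$. ∎

#### Location-scale cohorts

**Proof of Proposition 2.** Put $\kappa=\Lambda/\lambda$ and $Z=Q_1(U)-Q_1(1/2)$. Then $|Z|\le\Lambda/2$ and $0<b_k\le\kappa$. Also, $Q_0(U)=H(Z)$ for a $\kappa$-Lipschitz function $H$ on $\mathbb R$.

Call a continuous function of $x+b_kz$ a *$k$-ridge*. If $P\sim P'$, every $k$-ridge has the same expectation at $(z,x)=(Z,\Delta)$ under both laws. For a 1-Lipschitz $\phi$, I approximate $F(z,x)=\phi(x+H(z))$ by a sum of ridges.

Fix a probability density in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Let $\xi_1,\xi_2$ be independent draws from it, and let $m=\mathbb E|\xi_1|$. With $\sigma=K/(e\Lambda)$, set

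$$f(z,x)=\mathbb E\,F(z-\xi_1/\sigma,\ x-\kappa\xi_2/\sigma).$$

Then $f$ is smooth and $|f-F|\le2m\kappa/\sigma$.

Let $\nabla_k=\partial_z-b_k\partial_x$. The function $\nabla_1f$ is bounded by $2\kappa$ and has spectrum in $[-\sigma,\sigma]\times[-\sigma/\kappa,\sigma/\kappa]$. Bernstein's inequality states that $\|g'\|_\infty\le\sigma\|g\|_\infty$ for bounded $g$ with spectrum in $[-\sigma,\sigma]$. Applying it in each variable gives

$$\|\nabla_K\cdots\nabla_1f\|_\infty\le2\kappa(2\sigma)^{K-1}.$$

Define $J_kg(z,x)=\int_0^zg(z',x+b_k(z-z'))\,dz'$. Every smooth $g$ satisfies

$$g(z,x)=g(0,x+b_kz)+J_k\nabla_kg(z,x).$$

For $j\ne k$, the operator $J_k$ maps the ridge $\psi(x+b_jz)$ to

$$\frac{\Psi(x+b_jz)-\Psi(x+b_kz)}{b_j-b_k},\qquad\Psi'=\psi,$$

which is a $j$-ridge plus a $k$-ridge. Applying the identity successively for $k=1,\dots,K$ therefore gives

$$f=(\text{a sum of ridges})+J_1\cdots J_K\nabla_K\cdots\nabla_1f.$$

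For $|z|\le\Lambda/2$, the last term has absolute value at most

$$2\kappa(2\sigma)^{K-1}\frac{(\Lambda/2)^K}{K!}=\frac\kappa\sigma\,\frac{(K/e)^K}{K!}\le\frac\kappa\sigma.$$

Thus $|\mathbb E_PF-\mathbb E_{P'}F|\le2(2m+1)\kappa/\sigma$. Taking the supremum over $\phi$ proves the claim with $C=2e(2m+1)$. ∎

**Verification of Example 1.** The function $g$ is an average of $2^K$ signed translates of $f$, all supported in $[0,1]\times[0,B]$. Hence $|g|\le1$ and $\int g\,dx=0$, so $P^\pm\in\mathcal P$. The translations commute, and $T_k$ preserves $x+b_ku$. The image of $g$ under $(u,x)\mapsto x+b_ku$ is therefore zero, and $P^+\sim P^-$.

Each translation reverses the sign of the cosine, so

$$\int x\,g(u,x)\,dx=\frac{\Lambda^2}{4}\cos(2\pi Ku)\,\chi(u),$$

where $\chi$ is an average of indicators of intervals of length $1/2$. In particular, $\int\cos^2(2\pi Ku)\chi(u)\,du=1/4$.

For a baseline $Q$, the difference between the means of $Q(U)+\Delta$ under $P^+$ and $P^-$ is $B^{-1}\iint xg$. This does not depend on $Q$, so it is zero, as it is for $Q_1$. The difference between the variances is therefore

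$$\frac1B\iint x^2g+\frac{\Lambda^2}{2B}\int Q(u)\cos(2\pi Ku)\chi(u)\,du.$$

Its values at the two proposed treated baselines differ by $\Lambda L/(12\pi K)$. One of them thus has absolute value at least $\Lambda L/(24\pi K)$.

Both counterfactuals lie in an interval of length $5\Lambda/2$. On it, the squared distance to the midpoint is $(5\Lambda/2)$-Lipschitz. This gives the bound on $W_1$. ∎

### Estimation

In this subsection, $c$ and $C$ denote positive constants that depend only on $(\lambda,\Lambda,B)$ and may change from line to line.

**Proof of Theorem 2(i).** Fix $a\in C_c^\infty(B/4,3B/4)$ with $|a|\le1/(2B)$, $\int a=0$ and $\int xa(x)\,dx\ne0$. Let $P^0$ be uniform on $[0,1]\times[0,B]$. For $j\ge1$, let $P^j\in\mathcal P_B$ have density $B^{-1}+a(x)\cos(2\pi ju)$.

The densities of $\mu_k(P^j)$ and $\mu_k(P^0)$ differ by

$$d_{kj}(y)=\int_0^1\cos(2\pi ju)\,a(y-Q_k(u))\,du=\frac1{2\pi j}\int_0^1\sin(2\pi ju)\,a'(y-Q_k(u))\,Q_k'(u)\,du.$$

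By Bessel's inequality, $\sum_{j>M}d_{kj}(y)^2\le C/M^2$ for every integer $M\ge1$.

If $d_{kj}(y)\ne0$, then $y-Q_k(u_0)\in[B/4,3B/4]$ for some $u_0$. All such $y$ lie in an interval of length at most $B+\Lambda$. At each of them, $y-Q_k(u)\in[0,B]$ whenever $|u-u_0|\le B/(4\Lambda)$. The density of $\mu_k(P^0)$ there is thus at least $B^{-1}\min\{1,B/(4\Lambda)\}$. It follows that

$$\frac1M\sum_{j=M+1}^{2M}\ \sum_{k=1}^Kn_k\,\chi^2\big(\mu_k(P^j),\mu_k(P^0)\big)\le\frac{C_0N}{M^3},$$

with $C_0$ depending only on $(\lambda,\Lambda,B)$.

Take $M=\lceil(2C_0N)^{1/3}\rceil$. For some $j\in(M,2M]$, the Kullback–Leibler divergence between the laws of the full sample under $P^j$ and $P^0$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For this $j$, let $Q_0(u)=Q_*(u)+L\cos(2\pi ju)/(2\pi j)$, which belongs to $\mathcal Q$. Using $\int a=0$ and $\int_0^1\cos(2\pi ju)\,du=\int_0^1u\cos(2\pi ju)\,du=0$, the second moments of the two counterfactuals differ by

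$$2\int xa(x)\,dx\int_0^1Q_0(u)\cos(2\pi ju)\,du=\frac{L}{2\pi j}\int xa(x)\,dx.$$

Their supports lie in a fixed bounded interval, so their $W_1$ distance is at least $c/M$. By Le Cam's two-point argument, every estimator has risk at least one quarter of this distance under $P^0$ or $P^j$. Since $M\le CN^{1/3}$, the result follows. ∎

The upper bound combines hierarchical hat functions of Faber–Schauder type with Hadamard weighing designs (Hotelling, 1944).

**Lemma A.3.** *For each integer $J\ge1$ there is a configuration with $K\le2^{J+3}$ having the following property. For every $Q_0\in\mathcal Q$ with $Q_0(0)=0$, there are measurable functions $\alpha_k:\mathbb R\to\mathbb C$ such that, for all $\omega$,*

$$\sum_k|\alpha_k(\omega)|^2\le C,\qquad\sup_u\Big|e^{i\omega Q_0(u)}-\sum_k\alpha_k(\omega)e^{i\omega Q_k(u)}\Big|\le C|\omega|2^{-J}.$$

*Proof. Step 1: the configuration.* For $1\le\ell\le J$ and $0\le j\le2^\ell$, define the nodes $u_{\ell j}=j2^{-\ell}$ and the hats

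$$\zeta_{\ell j}(u)=(2^{-\ell}-|u-u_{\ell j}|)_+.$$

Fix a level $\ell$ and a parity of $j$. There are at most $2^\ell$ such hats, and their supports do not overlap. Assign them distinct columns of a $\pm1$ matrix $H$ of order $2^\ell$ with $H^\top H=2^\ell\,\mathrm{Id}$.

For each row $m$, the function $v_m=\sum_jH_{mj}\zeta_{\ell j}$ is 1-Lipschitz. Include the baselines $Q_*\pm Lv_m$. Do this for every level and both parities, and include $Q_*$ as well. The number of cohorts is $1+\sum_{\ell\le J}2^{\ell+2}\le2^{J+3}$.

It suffices to treat $\omega>0$, since $\omega=0$ is trivial and negative frequencies follow by conjugation. Put $\sigma=L\omega$. Because the hats do not overlap,

$$e^{i\omega(Q_*+Lv_m)}-e^{i\omega(Q_*-Lv_m)}=2i\,e^{i\omega Q_*}\sum_jH_{mj}\sin(\sigma\zeta_{\ell j}).$$

Given numbers $c_j$, multiply this identity by $(\sum_jH_{mj}c_j)/(2^{\ell+1}i)$ and sum over $m$. This expresses $e^{i\omega Q_*}\sum_jc_j\sin(\sigma\zeta_{\ell j})$ through the cohorts of the given level and parity. The squared moduli of the coefficients sum to

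$$2^{-\ell-1}\sum_j|c_j|^2.\tag{A.2}$$

*Step 2: the approximation.* Write $e^{i\omega Q_0}=e^{i\omega Q_*}(1+f)$. Then $|f|\le\min\{2,\sigma\}$ and $|f'|\le\sigma$. The term 1 is supplied by the cohort $Q_*$, so it remains to approximate $f$. If $\sigma2^{-J}>1/2$, approximate it by zero, with error at most $4\sigma2^{-J}$.

Otherwise, let $\ell_0\le J$ be the least $\ell\ge1$ with $\sigma2^{-\ell}\le1/2$. For $\ell_0\le\ell\le J$, set

$$I_\ell f=\sum_jf(u_{\ell j})\frac{\sin(\sigma\zeta_{\ell j})}{\sin(\sigma2^{-\ell})}.$$

On each cell of level $\ell$, this is the unique solution of $y''+\sigma^2y=0$ that agrees with $f$ at the endpoints. The two weights on a cell lie in $[0,1]$ and sum to $1+O(\sigma^24^{-\ell})$. Hence $\|f-I_Jf\|_\infty\le C\sigma2^{-J}$.

*Step 3: the coefficients.* Decompose

$$I_Jf=I_{\ell_0}f+\sum_{\ell=\ell_0+1}^J(I_\ell f-I_{\ell-1}f).$$

In $I_{\ell_0}f$, the coefficients of $\sin(\sigma\zeta_{\ell_0j})$ are bounded by an absolute constant. If $\ell_0=1$, this follows from $|f|\le\sigma$. If $\ell_0>1$, it follows from $|f|\le2$ and $\sigma2^{-\ell_0}>1/4$. Their contribution to (A.2) is therefore bounded.

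For $\ell>\ell_0$, the difference $I_\ell f-I_{\ell-1}f$ solves the same differential equation on each cell of level $\ell$ and vanishes at the even nodes. So it equals $\sum_{j\text{ odd}}c_{\ell j}\sin(\sigma\zeta_{\ell j})$, where

$$c_{\ell j}=\frac{1}{\sin(\sigma2^{-\ell})}\Big(f(u_{\ell j})-\frac{f(u_{\ell,j-1})+f(u_{\ell,j+1})}{2\cos(\sigma2^{-\ell})}\Big).$$

Let

$$e_{\ell j}=f(u_{\ell j})-\frac{f(u_{\ell,j-1})+f(u_{\ell,j+1})}{2}=\frac12\int f'\zeta'_{\ell j}.$$

Then $|c_{\ell j}|\le C(2^\ell|e_{\ell j}|/\sigma+\sigma2^{-\ell})$. For odd $j$, the $\zeta'_{\ell j}$ are Haar functions, which are orthogonal with squared norms $2^{1-\ell}$. Bessel's inequality gives $\sum_{\ell,j}2^{\ell+1}|e_{\ell j}|^2\le\sigma^2$. Therefore

$$\sum_{\ell>\ell_0}2^{-\ell}\sum_{j\text{ odd}}|c_{\ell j}|^2\le C+C\sum_{\ell>\ell_0}\sigma^24^{-\ell}\le C.$$

Different levels and parities use different cohorts, so the quantities in (A.2) add. This proves the lemma. ∎

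**Proof of Theorem 2(ii).** By a known shift, assume $Q_0(0)=0$, so that $\mu_0(P)$ is supported in $[0,B+\Lambda]$. For $N<64$, one cohort and any fixed estimate on this interval suffice. For $N\ge64$, use Lemma A.3 with $J=\lfloor\frac13\log_2N\rfloor$. Then $K\le8N^{1/3}$, and every cohort can be given at least $n=\lfloor N/K\rfloor\ge cN^{2/3}$ observations.

Let $p$ be the density of $P$, and let $\tilde p(u,\omega)=\int e^{i\omega x}p(u,x)\,dx$. The characteristic function of $\mu_k(P)$ is

$$\varphi_k(\omega)=\int_0^1e^{i\omega Q_k(u)}\tilde p(u,\omega)\,du.$$

By Lemma A.3, the estimator (1) satisfies

$$|\mathbb E\hat\varphi(\omega)-\varphi_0(\omega)|^2\le C\omega^24^{-J}\int_0^1|\tilde p(u,\omega)|^2du,\qquad\operatorname{Var}\hat\varphi(\omega)\le\frac Cn\min\{1,\omega^2\}.$$

The variance bound uses independence across cohorts and the fact that each $\mu_k(P)$ lies in an interval of length $B+\Lambda$. By Plancherel's theorem, $\iint|\tilde p|^2=2\pi\iint p^2\le4\pi/B$. Writing $\|\varphi\|_*^2=\int|\varphi(\omega)|^2\omega^{-2}d\omega$, we obtain

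$$\mathbb E\|\hat\varphi-\varphi_0\|_*^2\le C(4^{-J}+n^{-1})\le CN^{-2/3}.$$

For distributions $\mu,\mu'$ on $[0,B+\Lambda]$, Plancherel's theorem also gives $\|\varphi_\mu-\varphi_{\mu'}\|_*^2=2\pi\|F_\mu-F_{\mu'}\|_2^2$. Their characteristic functions thus form a convex set, which is compact for this distance by Helly's selection theorem. Let $\hat\mu$ be the distribution whose characteristic function is the Hilbert projection of $\hat\varphi$ onto this set. Then $\|\varphi_{\hat\mu}-\varphi_0\|_*\le\|\hat\varphi-\varphi_0\|_*$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,W_1\big(\hat\mu,\mu_0(P)\big)\le\sqrt{B+\Lambda}\ \mathbb E\|F_{\hat\mu}-F_{\mu_0(P)}\|_2\le CN^{-1/3},$$

uniformly over $Q_0\in\mathcal Q$ and $P\in\mathcal P_B$. ∎
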